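\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\title{Characterizations of Pseudoconvex Functions without Semicontinuity and up to a Change of Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Ivanov, Dini pseudoconvexity of a lower semicontinuous function of one variable amounts to two conditions: the graph has the shape of a valley, and all stationary points are global minimizers. We replace semicontinuity by the weakest possible assumption and extend the theorem to $\R^n$. Then we determine when the second condition can be removed. Call a function $p$-pseudoconvex if it is pseudoconvex with $t^p$ in place of $t$ in the denominator of the difference quotient. We prove that a continuous function on an open convex subset of $\R^n$ has the shape of a valley on every line if and only if an increasing homeomorphism of its values makes it $(n+1)/2$-pseudoconvex. The order $(n+1)/2$ is optimal in every dimension. For lower semicontinuous functions the same result holds if $n\le2$, and no order suffices if $n\ge3$. As an application we obtain a sharp theorem of Sard type for arbitrary quasiconvex functions.
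\end{abstract}

\section{Introduction}

Pseudoconvexity, which goes back to Tuy \cite{tuy} and Mangasarian \cite{man}, is the usual assumption that turns a first-order necessary condition for a minimum into a sufficient one. For nonsmooth functions it can be defined through the lower Dini derivative. Diewert \cite{die} showed that radially lower semicontinuous pseudoconvex functions are semistrictly quasiconvex; see \cite{chs} for functions with infinite values. Koml\'osi \cite{kom} characterized radially continuous pseudoconvex functions on open sets by quasiconvexity and a condition on stationary points. Ivanov \cite[Theorem 1]{iva} proved that, for a lower semicontinuous function on an interval, pseudoconvexity is equivalent to the following pair of conditions:
\begin{enumerate}
\item[(i)] the function strictly decreases, then stays at its minimum, and then strictly increases, where some of these stages may be missing;
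\item[(ii)] only global minimizers are stationary.
\end{enumerate}
We call a function which satisfies (i) on every line a \emph{valley function}.

We improve this theorem in two ways. In Section \ref{s2} we drop semicontinuity. We assume only that no interval consists entirely of points with descent in both directions, and we show that this assumption is necessary (Theorem \ref{th1}). We also find the form which the theorem takes in $\R^n$ (Theorem \ref{th2}).

The main result is in Section \ref{s3}. Condition (i) is preserved when $f$ is replaced by $g\circ f$, with $g$ an increasing homeomorphism of $\R$, whereas (ii) is not. One may therefore ask whether (i) alone characterizes pseudoconvexity up to such a change of scale. The answer is positive for $n=1$ and negative for $n\ge2$. For continuous functions, (i) characterizes pseudoconvexity of order $(n+1)/2$, and of no smaller order (Theorem \ref{th4}). Section \ref{s4} contains applications.

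The corresponding question of making $g\circ f$ convex is classical, and it has a negative answer already for $n=1$; see de Finetti \cite{fin} and Connell and Rasmusen \cite{cr}. Bolte, Daniilidis, Ley and Mazet \cite{bdlm} showed that a change of scale cannot always bound the slope away from zero uniformly. Their example is convex, hence pseudoconvex, so it does not settle our question. Pseudoconvex functions of higher integer order, with a different definition, were studied by Ginchev and Ivanov \cite{gi}. The sources of the geometric tools are indicated where the tools are used.

\section{Complete characterization without semicontinuity}\label{s2}

Throughout, $X\subseteq\R^n$ is a nonempty convex set, $I\subseteq\R$ is a nondegenerate interval, and $p>0$. A direction $u$ is feasible at $x\in X$ if $x+tu\in X$ for small $t>0$. For $f:X\to\R$ and a feasible $u$ put
\[
D_pf(x,u)=\liminf_{t\downarrow0}t^{-p}[f(x+tu)-f(x)].
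\]
Thus $D_1$ is the lower Dini derivative, and $D_pf(x,\lambda u)=\lambda^pD_pf(x,u)$ for $\lambda>0$.

\begin{definition}
The function $f$ is \emph{$p$-pseudoconvex} if
\[
x,y\in X,\quad f(y)<f(x)\quad\Rightarrow\quad D_pf(x,y-x)<0.
\]
A point $x$ is \emph{$p$-stationary} if $D_pf(x,u)\ge0$ for all feasible $u$.
\end{definition}

For $p=1$ these are the usual notions. A $p$-pseudoconvex function is $q$-pseudoconvex for all $q>p$.

\begin{definition}
A function $\ph$ on a set $Z\subseteq\R$ is a \emph{valley function} if $Z$ is the union of three consecutive, possibly empty, sets $Z_-<Z_0<Z_+$ such that $\ph$ is strictly decreasing on $Z_-$, strictly increasing on $Z_+$, and $Z_0$ is the set of its global minimizers. A function on $X$ is a valley function if all its restrictions to lines are.
\end{definition}

The next lemma is a form of a classical fact; compare Martos \cite[Theorem 3.21]{mar}.

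\begin{lemma}\label{l1}
A function $\ph:Z\to\R$ is a valley function if and only if, for all $a,b,c\in Z$ with $b$ strictly between $a$ and $c$,
\begin{equation}\label{V}
\ph(a)<\ph(b)\quad\Rightarrow\quad\ph(b)<\ph(c).
\end{equation}
\end{lemma}
\begin{proof}
If $\ph$ is a valley function, $a<b<c$ and $\ph(a)<\ph(b)$, then $b,c\in Z_+$, and \eqref{V} follows. The case $a>b>c$ is symmetric.

Conversely, let $Z_+$ (respectively $Z_-$) consist of the points having a point with smaller value on their left (respectively right). The remaining points are the global minimizers. If $b\in Z_+$, then \eqref{V} gives $\ph(c)>\ph(b)$ for all $c>b$. Hence all these $c$ belong to $Z_+$, and $b\notin Z_-$. The symmetric argument applies to $Z_-$.
\end{proof}

By \eqref{V}, the valley functions on $X$ are exactly the functions which are both quasiconvex and semistrictly quasiconvex. For such a function the sets
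\[
S_r=\{x\in X\mid f(x)<r\}
\]
are convex, and
\begin{equation}\label{S}
y\in S_r,\quad x\in X,\quad f(x)\le r\quad\Rightarrow\quad[y,x)\subseteq S_r.
\end{equation}

\begin{definition}
Let $\ph:I\to\R$. An interior point $t$ of $I$ is a \emph{$p$-peak} if $D_p\ph(t,1)<0$ and $D_p\ph(t,-1)<0$. It is a \emph{spike} if both one-sided lower limits of $\ph$ at $t$ are smaller than $\ph(t)$. The function is \emph{$p$-tame} if no nonempty open interval consists of $p$-peaks.
\end{definition}

At a spike we have $D_p\ph(t,\pm1)=-\infty$, so every spike is a $p$-peak.

\begin{lemma}\label{l2}
Suppose that every nonempty open subinterval of $I$ contains a nondegenerate interval $J$ on which $\ph$ attains its infimum, or is lower semicontinuous from the right, or is lower semicontinuous from the left. Then $\ph$ is $p$-tame for all $p$. A function which is differentiable at the points of a dense set is $1$-tame.
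\end{lemma}
\begin{proof}
A minimizer over $J$ is not a $p$-peak, and a point of differentiability is not a $1$-peak. Suppose that $\ph$ is lower semicontinuous from the right on $J$ and that $J$ consists of $p$-peaks. For $a<b$ in $J$ let $c=\inf\{t\in[a,b]\mid\ph(t)\le\ph(b)\}$. Then $\ph(c)\le\ph(b)$. Values smaller than $\ph(c)$ occur arbitrarily close to $c$ on its left, so $c=a$. Thus $\ph$ is nondecreasing on $J$, and the interior points of $J$ are not $p$-peaks, a contradiction. The remaining case is symmetric.
\end{proof}

\begin{theorem}\label{th1}
Let $\ph:I\to\R$ be an arbitrary function, $W$ the set of its spikes, and $Z=I\setminus W$. Then $\ph$ is $p$-pseudoconvex and $p$-tame if and only if the following hold:
\begin{enumerate}
\item[(i)] $Z$ is dense in $I$, and the restriction of $\ph$ to $Z$ is a valley function;
\item[(ii)] every $p$-stationary point of $\ph$ is a global minimizer;
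\item[(iii)] $\ph(t)>\limsup_{Z\ni s\to t}\ph(s)$ for all $t\in W$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) \emph{Necessity.} Condition (ii) follows from the definitions. Let $P$ be the set of $p$-peaks. By $p$-pseudoconvexity, $P$ is the set of points which have smaller values on both sides. Let $t\in P$, and choose $a<t<c$ with $\lambda=\max\{\ph(a),\ph(c)\}<\ph(t)$. Then $\ph\le\lambda$ on $(a,c)\setminus P$. This set is dense in $(a,c)$ by tameness, so $t$ is a spike. Therefore $P=W$, the set $Z$ is dense, and (iii) holds.

Let $a<b<c$ be points of $Z$ with $\ph(a)<\ph(b)$. Since $b\notin P$, we have $\ph\ge\ph(b)$ to the right of $b$. If $\ph(c)=\ph(b)$, then $D_p\ph(c,-1)\ge0$ although $\ph(a)<\ph(c)$, which is impossible. Hence $\ph(c)>\ph(b)$. By symmetry and Lemma \ref{l1} we obtain (i).

2) \emph{Sufficiency.} No point of $Z$ has smaller values on both sides. Indeed, by density and (iii), such values could be found at points of $Z$, contrary to \eqref{V}. So $Z$ contains no $p$-peaks, and $\ph$ is $p$-tame. Let $\ph(a)<\ph(b)$ and, say, $a<b$. If $b\in W$, then $D_p\ph(b,-1)=-\infty$. If $b\in Z$, then either the direction $1$ is not feasible at $b$, or $D_p\ph(b,1)\ge0$. In both cases (ii) gives $D_p\ph(b,-1)<0$.
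\end{proof}

A function which is lower semicontinuous from one fixed side has no spikes and is $p$-tame, so that $Z=I$ and (iii) is void. For a lower semicontinuous function and $p=1$ we recover \cite[Theorem 1]{iva}. (If such a function has no minimizer, then $Z_-$ or $Z_+$ is empty by the Weierstrass theorem.) By Lemma \ref{l2}, the theorem with $p=1$ also covers all functions of bounded variation.

Tameness follows from (i)--(iii), so it cannot be weakened. It does not follow from pseudoconvexity, even for upper semicontinuous functions with countably many discontinuities.

\begin{example}
For a non-dyadic $t\in(0,1)$ with binary digits $d_1,d_2,\dots$ put $\ph(t)=\sum_kk^{-2}|d_{k+1}-d_k|$. For $t=j2^{-k}$ with $j$ odd put $\ph(t)=2^{-k}+\limsup\ph(s)$, where $s\to t$ through non-dyadic points. Then $\ph$ is upper semicontinuous, it is continuous at the non-dyadic points, and the dyadic points are spikes.

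If $t$ is not dyadic, then $d_kd_{k+1}=10$ for infinitely many $k$. Keeping the first $k$ digits and continuing with a long block of ones, we get a non-dyadic $s$ with $0<s-t<2^{-k}$ and $\ph(s)\le\ph(t)-k^{-2}/2$. Hence $D_p\ph(t,1)=-\infty$. The pattern $01$ gives $D_p\ph(t,-1)=-\infty$ in the same way. Thus $\ph$ is $p$-pseudoconvex for all $p$, while (i) fails on every subinterval.
\end{example}

In several variables, stationarity has to be tested on faces. If $f$ is a valley function, then $T_x=S_{f(x)}\cup\{x\}$ is convex by \eqref{S}. Recall that every point of a convex set lies in the relative interior of one of its faces \cite[Theorem 18.2]{roc}.

\begin{theorem}\label{th2}
Let the restrictions of $f:X\to\R$ to lines be $p$-tame and have no spikes. (This holds if $f$ is radially lower semicontinuous, and it is necessary for (i) below.) Then $f$ is $p$-pseudoconvex if and only if the following hold:
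\begin{enumerate}
\item[(i)] $f$ is a valley function;
\item[(ii)] for every $x\in X$ and every face $F\ne\{x\}$ of $T_x$ containing $x$, the point $x$ is not $p$-stationary for the restriction of $f$ to $F$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $f$ is $p$-pseudoconvex, then (i) follows from Theorem \ref{th1}, and (ii) holds because $f(y)<f(x)$ for all $y\in F\setminus\{x\}$.

For the converse we apply inside a face the comparison used in \cite[Section 3]{iva}. Let $f(y)<f(x)$ and $z=(x+y)/2$. Let $F$ be the face of $T_x$ with $z\in\ri F$. Then $x,y\in F$, and (ii) provides a direction $u$ parallel to $F$ with $D_pf(x,u)<0$. For a small $\tau>0$ the point $w=z-\tau u$ lies in $F\setminus\{x\}$, so $f(w)<f(x)$. For small $t>0$, quasiconvexity gives
\[
f(x+t(z-x))\le\max\Big\{f(w),\ f\Big(x+\frac{t\tau}{1-t}\,u\Big)\Big\}.
\]
Therefore $D_pf(x,z-x)\le\tau^pD_pf(x,u)<0$.
\end{proof}

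If $n=1$, or if $X$ is open and $f$ is upper semicontinuous, then $T_x$ is the only face which can occur in (ii). In these cases (ii) says that all $p$-stationary points are global minimizers. Proposition \ref{pr2} below shows that this simpler condition is not sufficient in general.

\section{Complete characterization up to a change of scale}\label{s3}

\begin{definition}
A \emph{change of scale} is an increasing homeomorphism of $\R$ onto itself.
\end{definition}

Put $p_n=(n+1)/2$. Let $B$ be the open unit ball and $\gamma$ the standard Gaussian measure of $\R^n$. For a quasiconvex function $f:X\to\R$ define
\[
V(r)=\gamma(S_r+B),\qquad r\in\R.
\]
This function is nondecreasing. It is continuous from the left, because $S_r=\bigcup_{s<r}S_s$.

Nested convex sets are parametrized by their mean width in \cite{lmv}. We pass to the parallel bodies $S_r+B$ instead, a device familiar from Dudley \cite{dud}. The exponent $p_n$ then comes from the volume of a spherical cap. It also occurs in the comparison of the Hausdorff distance with mixed volumes in \cite{ait}.

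\begin{lemma}\label{l3}
Let $f$ be quasiconvex, $x\in X$, $r=f(x)$, $x\in\cl S_r$ and $y\in\ri S_r$. Then there exist $\lambda<r$ and $c>0$ such that, for every $t\in(0,1)$, the number $s=f(x+t(y-x))$ is smaller than $r$ and satisfies
\[
s<\lambda\qquad\text{or}\qquad V(r)-V(s)\ge ct^{p_n}.
\]
\end{lemma}
\begin{proof}
Let $A$ be the affine hull of $S_r$. It contains $x$. Take a simplex in $S_r$ which is a neighbourhood of $y$ in $A$, and a number $\lambda<r$ exceeding the values of $f$ at its vertices. By quasiconvexity there is $\rho\in(0,1)$ such that
\[
\{w\in A\mid|w-y|\le\rho\}\subseteq S_\lambda.
\]
The point $z=x+t(y-x)$ lies in $\ri S_r$, so $s<r$.

Suppose that $s\ge\lambda$. The convex set $S_s\subseteq A$ does not contain $z$. Hence there is a unit vector $u$ parallel to $A$ such that $\langle u,w-z\rangle\le0$ for all $w\in S_s$. The choice $w=y+\rho u$ gives $\langle u,z-y\rangle\ge\rho$. Since $x-z=\frac t{1-t}(z-y)$, we get $\langle u,x-z\rangle\ge t\rho$. Consider the cap
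\[
C=\{w\in x+B\mid\langle u,w-x\rangle>1-t\rho\}.
\]
It lies in $S_r+B$, because $x\in\cl S_r$ and $B$ is open. It does not meet $S_s+B$, because $\langle u,w-z\rangle>1$ on $C$. Its closure contains a cone of height $t\rho$ over an $(n-1)$-dimensional ball of radius $\sqrt{t\rho}$. The Gaussian density has a positive lower bound on $x+B$. Therefore $V(r)-V(s)\ge\gamma(C)\ge ct^{p_n}$, with $c>0$ independent of $t$.
\end{proof}

\begin{lemma}\label{l4}
If $f$ is a valley function, then there is a continuous nondecreasing function $G:\R\to[0,1]$ such that, for every $r$,
\[
G(r)-G(s)=V(r)-V(s)\quad\text{for all $s<r$ sufficiently close to $r$}.
\]
\end{lemma}
\begin{proof}
The function $r\mapsto\dim S_r$, where $\dim\emptyset=-1$, is nondecreasing. So it is locally constant outside a finite set $E$. We show that $V$ is continuous from the right at each $r\notin E$.

If $S_r=\emptyset$, then $V=0$ near $r$. Otherwise take $y\in\ri S_r$. For $s>r$ close to $r$ the sets $S_s$ and $S_r$ have the same affine hull, so $y\in\ri S_s$. Let $z\in\bigcap_{s>r}\cl S_s$, $z\ne y$. Then $[y,z)\subseteq S_s$ for all $s>r$, that is, $f\le r$ on $[y,z)$. By \eqref{S} we get $[y,z)\subseteq S_r$. Thus $\bigcap_{s>r}\cl S_s=\cl S_r$. Compactness of closed balls now gives
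\[
\bigcap_{s>r}(S_s+B)\subseteq\cl S_r+\cl B=\cl(S_r+B).
\]
The boundary of a convex set has measure zero, whence $V(r+)=V(r)$.

It remains to put $G(r)=V(r)-\sum_{e\in E,\,e<r}[V(e+)-V(e)]$.
\end{proof}

\begin{theorem}\label{th3}
Let $f:X\to\R$ be a valley function. Suppose that $n\le2$, or that $X$ is open and $f$ is upper semicontinuous. Then for every $\eps\in(0,1]$ there is a change of scale $g$ with $\sup_r|g(r)-r|\le\eps$ such that
\begin{equation}\label{des}
\limsup_{t\downarrow0}t^{-p_n}\big[g(f(x+t(y-x)))-g(f(x))\big]<0
\end{equation}
whenever $f(y)<f(x)$. In particular, $g\circ f$ is $p_n$-pseudoconvex.
\end{theorem}
\begin{proof}
Let $f(y)<f(x)=r$ and $z=(x+y)/2$. By \eqref{S}, $z\in S_r$ and $x\in\cl S_r$. Call the pair $(x,y)$ regular if $z\in\ri S_r$.

1) \emph{For every $\delta\in(0,1]$, the function $g=\mathrm{id}+\delta G$ satisfies \eqref{des} for all regular pairs.} Apply Lemma \ref{l3} to $x$ and $z$. Increasing $\lambda$, we may assume that the equality in Lemma \ref{l4} holds for $s\in[\lambda,r)$. Then
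\[
g(r)-g(f(x+t(z-x)))\ge\min\{r-\lambda,\ \delta ct^{p_n}\},\qquad0<t<1,
\]
which proves the claim.

All pairs are regular if $n=1$, or if the sets $S_r$ are open. So only the case $n=2$ remains.

2) \emph{If $n=2$, then the irregular pairs lie on countably many lines.} For an irregular pair, $S_r$ is two-dimensional and $z$ is a boundary point of it. A supporting line $L$ at $z$ contains $x$ and $y$, since both belong to $\cl S_r$. Choose a rational $q$ with $\max\{f(y),f(z)\}<q<r$. Then $L$ supports $S_q$ along the nondegenerate segment $[y,z]\subseteq S_q$. A planar convex set has at most countably many such lines. This is clear if it is one-dimensional. If it is two-dimensional, the triangles joining a fixed interior point to segments on different supporting lines have disjoint interiors. Since $q$ is rational, the claim follows.

3) \emph{Construction of $g$ for $n=2$.} Denote these lines by $L_1,L_2,\dots$. Let $G_0=G$, and let $G_j$ be given by Lemma \ref{l4}, in dimension one, for the restriction of $f$ to $X\cap L_j$. Put
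\[
g=\mathrm{id}+\eps\sum_{j\ge0}2^{-j-1}G_j.
\]
This is a change of scale within $\eps$ of the identity. For every $j$ its increments dominate those of $\mathrm{id}+\eps2^{-j-1}G_j$. Hence step 1 gives \eqref{des} for the regular pairs. For the pairs on $L_j$, step 1 in dimension one gives the stronger inequality with exponent $1$.
\end{proof}

Next we show that $p_n$ cannot be lowered. We construct a valley function with a very flat point on every level in an interval, in the spirit of Whitney's example \cite{whi}. The difficulty is to keep the sublevel sets convex.

Let $n\ge2$, $m=n-1$ and $d=m+2=2p_n$. An interval of rank $k$ is one of the intervals $[j3^{-kd},(j+1)3^{-kd}]\subseteq[0,1]$, with $j$ an integer. We use the Peano curve (see \cite{mil}). It is a continuous map $\Gamma:[0,1]\to[0,1]^d$ which, for every $k$, maps the $3^{kd}$ intervals of rank $k$ onto the $3^{kd}$ distinct closed triadic cubes of side $3^{-k}$. Comparing Riemann sums, we see that
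\begin{equation}\label{mp}
\int_J\psi(\Gamma(s))\,ds=\int_{\Gamma(J)}\psi(w)\,dw
\end{equation}
for every such interval $J$ and every continuous $\psi$.

Choose $v_1,\dots,v_d\in\R^m$ such that any $m$ of them are linearly independent and $\sum|v_i|\le1$. Put $\Pi w=\sum w_iv_i$ for $w\in\R^d$, and $\theta=\Pi\circ\Gamma$. Then
\begin{equation}\label{osc}
|r-s|\le3^{-kd}\quad\Rightarrow\quad|\theta(r)-\theta(s)|\le2\cdot3^{-k}.
\end{equation}
Fix a smooth function $\eta\ge0$ on $\R^m$ with compact support such that $\eta(u)=1$ for $|u|\le2$. For $k\ge1$, $r\in[0,1]$ and $u\in\R^m$ define
\[
\eta_k(u)=3^{km}\eta(3^ku),\qquad H_k(r,u)=\int_0^r\eta_k(u-\theta(s))\,ds.
\]

\begin{lemma}\label{l5}
There is a constant $C$ such that $|\partial_u^\alpha H_k(r,u)|\le Ck$ for all $k$, $r$, $u$ and all multi-indices with $|\alpha|\le2$.
\end{lemma}
\begin{proof}
1) \emph{An interval $J$ of any rank contributes a bounded amount.} This is the standard smoothness computation for box splines \cite{bhr}. By \eqref{mp}, the contribution of $J$ is
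\[
h(u)=\int_Q\eta_k(u-\Pi w)\,dw,
\]
where $Q=\Gamma(J)$ is a cube of side at most $1$. Fix any two coordinates of $w$. The integral of $\eta_k(u-\Pi w)$ with respect to the other $m$ coordinates does not exceed
\[
C_0=\|\eta\|_{L^1}\max_{i_1<\dots<i_m}|\det(v_{i_1},\dots,v_{i_m})|^{-1}.
\]
Hence $|h|\le C_0$. The derivative $\partial_{v_i}$ with respect to $u$ acts on the integrand as $-\partial/\partial w_i$. Integrating first in $w_i$, or in $w_i$ and $w_l$, we get
\[
|\partial_{v_i}h|\le2C_0,\qquad|\partial_{v_i}\partial_{v_l}h|\le4C_0\quad(i\ne l).
\]
Each $v_i$ is a linear combination of the other vectors $v_l$, so $\partial_{v_i}^2h$ is bounded as well. Since the $v_i$ span $\R^m$, we have $|\partial^\alpha h|\le C_1$ for $|\alpha|\le2$, with $C_1$ independent of $J$, $k$ and $u$.

2) \emph{Summation.} The interval $[0,r]$ splits into at most $3^d$ intervals of each of the ranks $1,\dots,k$, and a remainder of length at most $3^{-kd}$. The remainder contributes to $\partial_u^\alpha H_k$ at most
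\[
3^{-kd}\,3^{k(m+2)}\sup|\partial^\alpha\eta|=\sup|\partial^\alpha\eta|.
\]
The other intervals contribute at most $3^dC_1k$.
\end{proof}

\begin{proposition}\label{pr1}
For every $n\ge1$ there is a locally Lipschitz valley function $f:\R^n\to\R$ with the following property. For every $r\in(0,1)$ there is a point $x_r$ such that $f(x_r)=r$ and
\begin{equation}\label{flat}
f(x)-r=o(|x-x_r|^p)\quad\text{as }x\to x_r,\quad\text{for all }p<p_n.
\end{equation}
Consequently, if $p<p_n$ and $g:\R\to\R$ is strictly increasing, then $g\circ f$ is not $p$-pseudoconvex.
\end{proposition}
\begin{proof}
For $n=1$ the function $f(x)=x$ satisfies \eqref{flat}. In steps 1 and 2 let $n\ge2$.

1) \emph{Construction of $f$.} For $r\in\R$ let $\bar r$ be the nearest point of $[0,1]$, and put
\[
H(r,u)=r+\sum_{k\ge1}k^{-3}H_k(\bar r,u).
\]
By Lemma \ref{l5}, $H$ is continuous and is of class $C^2$ in $u$. The norms of its gradient and Hessian with respect to $u$ are bounded by a constant $M>0$. Moreover, $H(r,u)-H(s,u)\ge r-s$ for $r\ge s$. For $x=(u,\xi)\in\R^m\times\R$ let
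\[
\Psi_r(x)=M|u|^2-\xi-H(r,u).
\]
The functions $\Psi_r$ are convex, and on every bounded set they have a common Lipschitz constant. Define $f(x)$ as the unique $r$ with $\Psi_r(x)=0$. For all $r$, the numbers $f(x)-r$ and $\Psi_r(x)$ have the same sign, and $|f(x)-r|\le|\Psi_r(x)|$.

Taking $r=f(x')$, we get $|f(x)-f(x')|\le|\Psi_r(x)-\Psi_r(x')|$. So $f$ is locally Lipschitz. Let $b$ lie strictly between $a$ and $c$, and let $f(a)<f(b)=r$. Then $\Psi_r(a)<0=\Psi_r(b)$, and convexity gives $\Psi_r(c)>0$. Thus \eqref{V} holds, and $f$ is a valley function.

2) \emph{The flat points.} For $r\in(0,1)$ let $x_r$ be the point with $u=\theta(r)$ and $\Psi_r(x_r)=0$. Let $k$ be so large that $r_\pm=r\pm3^{-kd}\in[0,1]$. By \eqref{osc}, $\eta_k(\theta(r)-\theta(s))=3^{km}$ for $s\in[r_-,r_+]$. All terms of $H$ are nondecreasing in the first variable. Keeping only the $k$-th term and using $d=m+2$, we obtain
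\[
\Psi_{r_-}(x_r)\ge k^{-3}9^{-k},\qquad\Psi_{r_+}(x_r)\le-k^{-3}9^{-k}.
\]
Let $\Lambda\ge1$ be a common Lipschitz constant of the functions $\Psi_s$ on $x_r+B$, and put $\delta_k=k^{-3}9^{-k}/\Lambda$. If $|x-x_r|\le\delta_k$, then $\Psi_{r_-}(x)\ge0\ge\Psi_{r_+}(x)$. This means that
\[
|f(x)-r|\le3^{-kd}=9^{-kp_n}.
\]
For $\delta_{k+1}<|x-x_r|\le\delta_k$, the quotient $|f(x)-r|/|x-x_r|^p$ is therefore at most $9^{-kp_n}\delta_{k+1}^{-p}$. This tends to zero if $p<p_n$, which proves \eqref{flat}.

3) \emph{The last assertion.} By Lebesgue's theorem on monotone functions, $g$ has a finite derivative at some $r\in(0,1)$. By \eqref{flat}, $x_r$ is $p$-stationary for $g\circ f$. It is not a global minimizer, because $f(x_{r/2})<r$.
\end{proof}

For $n\ge3$, upper semicontinuity in Theorem \ref{th3} cannot be replaced by lower semicontinuity, whatever order is allowed.

\begin{proposition}\label{pr2}
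For every $n\ge3$ there is a lower semicontinuous valley function $f:\R^n\to\R$ without $1$-stationary points such that $g\circ f$ is not $p$-pseudoconvex for any $p>0$ and any change of scale $g$.
\end{proposition}
\begin{proof}
It suffices to treat $n=3$ and then compose with a projection onto $\R^3$.

1) \emph{Construction of $f$.} The irrationals of $[0,1]$ whose continued fractions have prescribed first $k$ partial quotients are the irrationals of an open interval. For fixed $k$ these intervals are disjoint. Let $b_k$ equal the $k$-th partial quotient on each of them, and $0$ at the other points of $[0,1]$. Then $b_k$ is lower semicontinuous, $b_k(0)=0$, and every sequence of positive integers has the form $(b_k(\omega))_{k\ge1}$. For $s>0$ put
\[
a_s(\omega)=s+\sum_{k\ge1}2^{-k}\min\{1,sb_k(\omega)\}.
\]
This function is lower semicontinuous in $\omega$, takes values in $[s,s+1]$, and tends to $0$ as $s\downarrow0$ for each $\omega$. For $s<s'$ we have $a_{s'}\ge a_s+s'-s$, and
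\begin{equation}\label{as}
\frac{1+s'}{1+s}\,a_s\le a_{s'}\le\frac{s'}s\,a_s.
\end{equation}

Let $K$ be the convex cone generated by the vectors $e_\omega=(1,\omega,\omega^2)$, $\omega\in[0,1]$. It is closed. For $w\in K$ put
\[
\Phi_s(w)=\sup\Big\{\sum_i\frac{\lambda_i}{a_s(\omega_i)}\ \Big|\ w=\sum_i\lambda_ie_{\omega_i},\ \lambda_i\ge0\Big\},
\]
where the sums are finite. Since $\sum\lambda_i$ is the first coordinate of $w$, the function $\Phi_s$ is finite. It is concave and positively homogeneous. By Carath\'eodory's theorem for cones in $\R^4$, four terms suffice. Compactness and upper semicontinuity of $1/a_s$ then show that $\Phi_s$ is upper semicontinuous. If $\sum\lambda_ie_{\omega_i}=te_\omega$, then $\sum\lambda_i(\omega_i-\omega)^2=0$. Hence
\begin{equation}\label{ray}
\Phi_s(te_\omega)=t/a_s(\omega),\qquad t\ge0.
\end{equation}

For $w\in K\setminus\{0\}$ the function $s\mapsto\Phi_s(w)$ is continuous and strictly decreasing by \eqref{as}. Its limits at $0$ and $\infty$ are $\infty$ and $0$. Let $\sigma(w)$ be the value of $s$ at which it equals $1$, and let $\sigma(0)=0$. Define
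\[
f=-\sigma\ \text{ on }K,\qquad f=\dist(\cdot,K)\ \text{ outside }K.
\]

2) \emph{The function $f$ is a lower semicontinuous valley function.} Its sublevel sets are the closed sets $\{\dist(\cdot,K)\le r\}$, $r\ge0$, and $\{w\in K\mid\Phi_s(w)\ge1\}$, $s>0$. Let $y$ lie strictly between $x$ and $z$, and let $f(x)<f(y)$. We check that $f(y)<f(z)$. If $y\notin K$, this follows from the convexity of the distance. If $y\in K$ and $z\notin K$, it is clear. If $y,z\in K$, then $x\in K\setminus\{0\}$, so $y\ne0$. For $s=\sigma(y)$ we have $\Phi_s(x)>1=\Phi_s(y)$. Concavity gives $\Phi_s(z)<1$, as required.

3) \emph{There are no $1$-stationary points.} Outside $K$, the direction to the nearest point of $K$ has a negative derivative. For $w\in K\setminus\{0\}$ and $\lambda\ge1$, inequality \eqref{as} gives $\Phi_{\lambda s}(\lambda w)\ge\Phi_s(w)$. So $\sigma(\lambda w)\ge\lambda\sigma(w)$, and $D_1f(w,w)<0$. Finally, $f(te_0)=-t$ for $t\ge0$ by \eqref{ray}.

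4) \emph{No change of scale works.} Given $g$, choose $s_k>0$ with $g(0)-g(-s_k)\le2^{-k^2}$. Then choose $\omega$ with $b_k(\omega)\ge1/s_k$ for all $k$. We have $a_{s_k}(\omega)>2^{-k}$. For $2^{-k-1}<t\le2^{-k}$, formula \eqref{ray} gives $\sigma(te_\omega)<s_k$, and so
\[
0\le g(f(0))-g(f(te_\omega))\le2^{-k^2}.
\]
Thus $D_p(g\circ f)(0,e_\omega)=0$ for every $p$, although $f(e_\omega)<f(0)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th4}
Let $n\ge1$ and $p>0$. Consider the equivalence
\[
\begin{array}{c}
f\text{ is a valley function}\\
\Longleftrightarrow\quad g\circ f\text{ is $p$-pseudoconvex for some change of scale }g.
\end{array}
\]
\begin{enumerate}
\item[(i)] It holds for all continuous functions on open convex subsets of $\R^n$ if and only if $p\ge(n+1)/2$.
\item[(ii)] It holds for all lower semicontinuous functions on convex subsets of $\R^n$ if and only if $n\le2$ and $p\ge(n+1)/2$.
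\end{enumerate}
\end{theorem}
\begin{proof}
If $f$ is lower semicontinuous and $g\circ f$ is $p$-pseudoconvex, then $g\circ f$ is a valley function by Theorem \ref{th2}, and hence so is $f$. Under the stated conditions on $n$ and $p$, the opposite implication follows from Theorem \ref{th3}. These conditions are necessary by Propositions \ref{pr1} and \ref{pr2}.
\end{proof}

\section{Applications of the characterizations}\label{s4}

The first application concerns the upper Dini derivative, for which no regularity has to be assumed.

\begin{theorem}
Let $\ph:I\to\R$ be pseudoconvex with respect to the upper Dini derivative, that is, with $\limsup$ in place of $\liminf$ in $D_1$. Then conditions (i)--(iii) of Theorem \ref{th1} hold with $p=1$, and $W$ is at most countable.
\end{theorem}
\begin{proof}
The function is $1$-pseudoconvex. A $1$-peak has smaller values on both sides, so both upper derivatives at it are negative. It is therefore a strict local maximizer. Any function on $I$ has at most countably many strict local maximizers. Hence $\ph$ is $1$-tame, and Theorem \ref{th1} applies.
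\end{proof}

The next theorem shows that at order $p_n$ the condition on stationary points holds automatically on almost every level, without any change of scale.

\begin{theorem}\label{th6}
For an arbitrary quasiconvex function on a convex subset of $\R^n$, the set of its values at $(n+1)/2$-stationary points has Lebesgue measure zero. The number $(n+1)/2$ cannot be replaced by a smaller one, even for locally Lipschitz functions.
\end{theorem}
\begin{proof}
The value of $f$ at a local minimizer is the minimum of $f$ over the intersection of $X$ with a ball of rational centre and radius. So there are at most countably many such values. Let $r$ be any other number at which $V$ has a finite derivative. Almost all numbers are of this kind. Since $V$ is bounded, there is $M>0$ with $V(r)-V(s)\le M(r-s)$ for all $s<r$.

If $f(x)=r$, then $x$ is not a local minimizer, so $x\in\cl S_r$. Choose $y\in\ri S_r$. By Lemma \ref{l3},
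\[
r-f(x+t(y-x))\ge\min\{r-\lambda,\ ct^{p_n}/M\},\qquad0<t<1.
\]
Thus $x$ is not $p_n$-stationary. The second assertion follows from \eqref{flat}.
\end{proof}

By \cite{whi}, the critical values of a function of class $C^{n-1}$ on $\R^n$, $n\ge2$, can fill an interval. For quasiconvex functions we obtain the following.

\begin{theorem}
Let $f$ be quasiconvex on an open convex set $X\subseteq\R^n$. Suppose that $n=2$ and $f$ is locally of class $C^{1,\alpha}$ with $\alpha>1/2$, or that $n=3$ and $f$ is of class $C^2$. Then the set $\{f(x)\mid\nabla f(x)=0\}$ has measure zero.
\end{theorem}
\begin{proof}
Let $\nabla f(x)=0$. In the first case $f(z)-f(x)=o(|z-x|^{3/2})$, so $x$ is $3/2$-stationary. In the second case the Hessian at $x$ is positive semidefinite. Otherwise $x$ would be a strict local maximizer on some line, contrary to quasiconvexity. So $x$ is $2$-stationary. In both cases Theorem \ref{th6} applies.
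\end{proof}

\begin{thebibliography}{99}

\bibitem{ait} Aitokhuehi, A., Braiman, B., Cutler, D.O.H., Darvas, T., Deaton, R., Gupta, P., Horsley, J., Pidaparthy, V., Tang, J.: The Hausdorff distance and metrics on toric singularity types. arXiv:2411.11246 (2024)

\bibitem{bdlm} Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Amer. Math. Soc. {\bf 362}, 3319--3363 (2010)

\bibitem{bhr} de Boor, C., H\"ollig, K., Riemenschneider, S.: Box splines. Springer, New York (1993)

\bibitem{cr} Connell, C., Rasmusen, E.B.: Concavifying the quasiconcave. J. Convex Anal. {\bf 24}, 1239--1262 (2017)

\bibitem{chs} Crespi, G.P., Hamel, A.H., Schrage, C.: A Minty variational principle for set optimization. arXiv:1403.2898 (2014)

\bibitem{die} Diewert, W.E.: Alternative characterizations of six kinds of quasiconcavity in the nondifferentiable case with applications to nonsmooth programming. In: Schaible, S., Ziemba, W.T. (eds.) Generalized Concavity in Optimization and Economics, 51--93. Academic Press, New York (1981)

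\bibitem{dud} Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory {\bf 10}, 227--236 (1974)

\bibitem{fin} de Finetti, B.: Sulle stratificazioni convesse. Ann. Mat. Pura Appl. {\bf 30}, 173--183 (1949)

\bibitem{gi} Ginchev, I., Ivanov, V.I.: Higher-order pseudoconvex functions. In: Generalized Convexity and Related Topics, Lecture Notes in Econom. and Math. Systems {\bf 583}, 247--264. Springer, Berlin (2007)

\bibitem{iva} Ivanov, V.I.: Characterizations of pseudoconvex functions. arXiv:1806.07931 (2018)

\bibitem{kom} Koml\'osi, S.: Some properties of nondifferentiable pseudoconvex functions. Math. Program. {\bf 26}, 232--237 (1983)

\bibitem{lmv} Longinetti, M., Manselli, P., Venturi, A.: On steepest descent curves for quasi convex families in $\R^n$. Math. Nachr. {\bf 288}, 420--442 (2015)

\bibitem{man} Mangasarian, O.L.: Pseudo-convex functions. SIAM J. Control {\bf 3}, 281--290 (1965)

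\bibitem{mar} Martos, B.: Nonlinear programming: theory and methods. Akad\'emiai Kiad\'o, Budapest (1975)

\bibitem{mil} Milne, S.C.: Peano curves and smoothness of functions. Adv. Math. {\bf 35}, 129--157 (1980)

\bibitem{roc} Rockafellar, R.T.: Convex analysis. Princeton University Press, Princeton (1970)

\bibitem{tuy} Tuy, H.: Sur les in\'egalit\'es lin\'eaires. Colloq. Math. {\bf 13}, 107--123 (1964)

\bibitem{whi} Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. {\bf 1}, 514--517 (1935)

\end{thebibliography}
\end{document}
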